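# Exact Relaxation Ranges of the Improved Relaxed CQ Methods for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two improved relaxed CQ methods of Li [AMO **13** (2011), no. 2] converge on consistent split feasibility problems when the correction factor $\delta$ and the extension factor $\gamma$ lie in $(0,2)$. For constant factors and Li's self-adaptive step rule with parameters $0<\nu<\mu<1$, we determine exactly which factors give convergence on all consistent problems. The first method does so if and only if $\delta<2$. The second does so if and only if $\gamma<2$ and either $\delta<4$, or $\delta=4$ and $\mu<1/2$. With exact projections onto $C$, the conditions become $\delta<2/\mu$ for the first method, and $\delta<4$, $\gamma<2/\mu$ for the second. We also show that, for any factors in $(0,2)$, either relaxed method can have unbounded iterates on two disjoint compact planar sets that are arbitrarily close and are described by suitable convex functions. Bounded step lengths prevent this.

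**Keywords.** CQ algorithm, split feasibility problem, relaxation factor, self-adaptive step length, counterexample.

**Mathematics Subject Classification:** 65K10, 90C25, 90C30

## 1 Introduction

Given nonempty closed convex sets $C\subseteq R^N$, $Q\subseteq R^M$ and a real $M\times N$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [5] asks for a point
$$x\in C\quad\text{such that}\quad Ax\in Q. \tag{1.1}$$
We write $C^*$ for its solution set and call the problem consistent if $C^*\ne\emptyset$.

Byrne's CQ algorithm [2] applies gradient projection to $\frac12\operatorname{dist}(Ax,Q)^2$ on $C$. Yang [14] replaced $C$ and $Q$ at iteration $k$ by halfspaces $C_k\supseteq C$ and $Q_k\supseteq Q$. Qu and Xiu [11] removed the need to know $\|A\|$. With $F_k=A^T(I-P_{Q_k})A$ and $\mu\in(0,1)$, they compute a predictor satisfying
$$x_{\rm I}^k=P_{C_k}[x^k-\alpha_kF_k(x^k)],\qquad \alpha_k\|F_k(x^k)-F_k(x^k_{\rm I})\|\le\mu\|x^k-x^k_{\rm I}\|, \tag{1.2}$$
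and then make a correction along $-F_k(x^k_{\rm I})$.

Li [10] gave this correction the optimal step length of projection and contraction methods [8, 9], multiplied by a factor $\delta$ (Algorithm 1). A further extension step, with a factor $\gamma$, gives Algorithm 2. In both methods a self-adaptive rule lets $\alpha_k$ grow as well as shrink. Li proved convergence for consistent problems and $\delta,\gamma\in(0,2)$.

This paper determines how far that theorem can be extended. Table 1 gives the necessary and sufficient conditions for convergence on all consistent problems, for constant positive factors and the self-adaptive rule.

**Table 1.** Exact ranges of the relaxation factors

| | Relaxed version (halfspaces) | Exact version ($C_k=C$) |
|---|---|---|
| Algorithm 1 | $\delta<2$ | $\delta<2/\mu$ |
| Algorithm 2 | $\gamma<2$, and either $\delta<4$ or ($\delta=4$, $\mu<1/2$) | $\gamma<2/\mu$ and $\delta<4$ |

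The first row separates the two versions, by an arbitrarily large factor when $\mu$ is small. For $2<\delta<2/\mu$ there is a strictly feasible polyhedral problem in the plane on which the exact version converges, while the relaxed version diverges geometrically from an open set of starting points.

The cause lies in the test (1.2). In the relaxed version, $F_k$ depends on a single linear functional, and $x^k$ need not belong to $C_k$. A very large $\alpha_k$ can therefore produce a distant predictor at which $F_k$ is almost unchanged, and the test accepts it. We show that the self-adaptive rule can select such steps forever. They also produce unbounded iterates on slightly inconsistent problems, even with the parameters used in [10].

The closest earlier results are sufficient conditions. Dong, Tang, Cho and Rassias [6] and Gibali, Liu and Tang [7] used co-coercivity of $F_k$ to enlarge the formula for the optimal step length. Our term $T(z)$ below comes from the same idea, and we compare it with the unmodified step. Cegielski [3] proved that the product of two relaxed cutters is a relaxed cutter when the product of their parameters is below $4$, and studied its extrapolations; see also [4]. The sufficiency of $\delta<4$ adapts that mechanism to Algorithm 2. For inconsistent problems, Byrne's algorithm converges whenever its objective attains its minimum on $C$ [2]. Relaxed projections onto finitely many polyhedra, with parameters bounded away from $2$, have bounded orbits [1]; see also [12]. To our knowledge, the exact ranges, the separation between the two versions and the unbounded orbits of these methods on compact sets are new.

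Section 2 fixes notation. Section 3 recalls the methods and sharpens their contraction estimates. Section 4 proves convergence and boundedness. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Preliminaries

The projection onto a nonempty closed convex set $\Omega$ is nonexpansive and satisfies
$$\langle y-P_\Omega(y),z-P_\Omega(y)\rangle\le0,\qquad\forall z\in\Omega. \tag{2.1}$$
As in [10], let $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ are finite convex functions. Their subgradients are bounded on bounded sets [13]. The *relaxed version* of a method uses
$$C_k=\{z\mid c(x^k)+\langle\xi^k,z-x^k\rangle\le0\},\qquad Q_k=\{y\mid q(Ax^k)+\langle\eta^k,y-Ax^k\rangle\le0\},$$
with $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$. The *exact version* uses $C_k=C$, together with either $Q_k=Q$ or the halfspace above. Our results hold for both choices.

In all cases $F_k$ is Lipschitz continuous with constant $L=\|A\|^2$. Put $g_k(x)=\operatorname{dist}(Ax,Q_k)$.

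**Lemma 2.1.** *For all $y,z\in R^N$,*
$$\langle F_k(y),y-z\rangle\ge g_k(y)\,[g_k(y)-g_k(z)]. \tag{2.2}$$

**Proof:** Both sides vanish if $g_k(y)=0$. Otherwise the convex function $g_k$ is differentiable at $y$, and $F_k(y)=g_k(y)\nabla g_k(y)$. Then (2.2) is the gradient inequality multiplied by $g_k(y)$. □

## 3 The methods and their contractive properties

Fix $0<\nu<\mu<1$ and $x^0\in R^N$. We state the methods of [10] with stopping tolerance zero and arbitrary factors $\delta_k,\gamma_k>0$.

**Step 1. Prediction.** Choose $\alpha_k>0$ and $x^k_{\rm I}$ satisfying (1.2), and put $e^k=x^k-x^k_{\rm I}$. If $e^k=0$, stop and regard the sequence as constant from then on.

**Step 2. Correction.** Put
$$d^k=e^k-\alpha_k[F_k(x^k)-F_k(x^k_{\rm I})],\qquad \beta_k^*=\frac{\langle e^k,d^k\rangle}{\|d^k\|^2},\qquad\beta_k=\delta_k\beta^*_k,$$
$$f^k=\alpha_kF_k(x^k_{\rm I}),\qquad x^k_{\rm II}=P_{C_k}[x^k-\beta_kf^k].$$
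**Algorithm 1** sets $x^{k+1}=x^k_{\rm II}$.

**Step 3. Extension.** Put
$$w^k=x^k-x^k_{\rm II},\qquad \Gamma_k=\|w^k\|^2+\beta_k\langle f^k,x^k_{\rm II}-x^k_{\rm I}\rangle,\qquad\rho_k=\frac{\gamma_k\Gamma_k}{\|w^k\|^2}.$$
**Algorithm 2** sets $x^{k+1}=P_{C_k}[x^k-\rho_kw^k]$.

**Remark 3.1 (the self-adaptive rule).** For a trial value $\alpha_k$, let
$$r_k=\alpha_k\|F_k(x^k)-F_k(x^k_{\rm I})\|/\|e^k\|.$$
While $r_k>\mu$, the trial is replaced by $0.9\mu\alpha_k\min\{1,1/r_k\}$. After acceptance, the first trial of the next iteration is
$$0.9\mu\alpha_k/r_k\quad\text{if }0<r_k\le\nu,\qquad\qquad\alpha_k\quad\text{otherwise}. \tag{3.1}$$
The formula in [10] is undefined for $r_k=0$, and none of our counterexamples depends on the convention adopted for that case. Since $r_k\le\alpha_kL$, every changed trial is at least $0.9\mu^2/L$. Hence the rule gives $\inf\alpha_k>0$.

When a single iteration is discussed, we drop the index $k$. Define
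$$v=\frac{\langle e,d\rangle}{\|d\|},\qquad T(z)=\beta\alpha\,g(x_{\rm I})[g(x_{\rm I})-g(z)],\qquad\Theta(z)=\|x-z\|^2-\|x^{k+1}-z\|^2 .$$
Thus $\beta\|d\|=\delta v$, $\beta\langle e,d\rangle=\delta v^2$ and $x_{\rm II}-x_{\rm I}=e-w$. By (1.2), $\|e-d\|\le\mu\|e\|$, so the angle between $e$ and $d$ is at most $\arcsin\mu$. Therefore
$$\sqrt{1-\mu^2}\,\|e\|\le v\le\|e\|. \tag{3.2}$$

**Lemma 3.1.** *Let $e\neq0$ and $z\in C_k$. Then $w\ne0$ and*
$$\Gamma=\langle w,e\rangle+\langle w-\beta f,x_{\rm I}-x_{\rm II}\rangle\le\langle w,e\rangle, \tag{3.3}$$
$$\Gamma\ge\|w\|^2-\beta\langle d,w\rangle+\delta v^2=\|w-\tfrac12\beta d\|^2+\delta(1-\tfrac\delta4)v^2. \tag{3.4}$$
*Moreover,*
$$\Theta(z)\ge\delta(2-\delta)v^2+2T(z)\qquad\text{for Algorithm 1}, \tag{3.5}$$
$$\Theta(z)\ge\rho\,[(2-\gamma)\Gamma+2T(z)]\qquad\text{for Algorithm 2 with }\delta\le4. \tag{3.6}$$

**Proof:** Applying (2.1) to the prediction and to the correction gives
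$$\langle f-d,y-x_{\rm I}\rangle\ge0,\qquad\langle w-\beta f,y-x_{\rm II}\rangle\le0,\qquad\forall y\in C_k. \tag{3.7}$$
The identity in (3.3) is a rearrangement of the definition of $\Gamma$. Its inequality is the second part of (3.7) with $y=x_{\rm I}$. The first part with $y=x_{\rm II}$ gives (3.4). If $w=0$, these two estimates give $0<\delta v^2\le\Gamma\le0$, which is impossible.

By (3.7) and (2.2),
$$\langle w,x-z\rangle\ge\|w\|^2+\beta\langle f,x_{\rm II}-z\rangle=\Gamma+\beta\langle f,x_{\rm I}-z\rangle\ge\Gamma+T(z).$$
For Algorithm 1, this and (3.4) yield
$$\Theta(z)=2\langle w,x-z\rangle-\|w\|^2\ge\|w-\beta d\|^2+\delta(2-\delta)v^2+2T(z).$$
For Algorithm 2 with $\delta\le4$, we have $\rho\ge0$ by (3.4). Nonexpansiveness gives $\Theta(z)\ge2\rho\langle w,x-z\rangle-\rho^2\|w\|^2$. Since $\rho\|w\|^2=\gamma\Gamma$, (3.6) follows. □

The next lemma accounts for the larger ranges of the exact version.

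**Lemma 3.2.** *If $e\ne0$, $x\in C_k$ and $z\in C^*$, then*
$$T(z)\ge(1/\mu-1)\max\{\delta v^2,\Gamma\}.$$

**Proof:** Put $U=\langle F(x),e\rangle$ and $V=\langle F(x_{\rm I}),e\rangle$. Since $x\in C_k$, (2.1) gives $\alpha U\ge\|e\|^2$. By (1.2), $\alpha(U-V)\le\mu\|e\|^2$. Hence $V\ge(1-\mu)U>0$. Two applications of (2.2) give
$$U\ge g(x)[g(x)-g(x_{\rm I})],\qquad V\le g(x_{\rm I})[g(x)-g(x_{\rm I})].$$
It follows that $g(x)>g(x_{\rm I})\ge(1-\mu)g(x)$, and so $V\le\frac{\mu}{1-\mu}g(x_{\rm I})^2$. As $g(z)=0$, we obtain $T(z)\ge(1/\mu-1)\beta\langle f,e\rangle$.

Now take $y=x$ in (3.7). The first part gives $\beta\langle f,e\rangle\ge\delta v^2$. The second gives $\|w\|^2\le\beta\langle f,w\rangle$, that is, $\beta\langle f,e\rangle\ge\Gamma$. □

**Theorem 3.1.** *Let $e\ne0$ and $z\in C^*$. The following estimates hold with $\omega=2$, and also with $\omega=2/\mu$ if $x\in C_k$. For Algorithm 1,*
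$$\Theta(z)\ge\delta(\omega-\delta)v^2. \tag{3.8}$$
*For Algorithm 2 with $\delta\le4$,*
$$\Theta(z)\ge\gamma(\omega-\gamma)\frac{\Gamma^2}{\|w\|^2},\qquad\frac{\Gamma}{\|w\|}\ge(2\sqrt\delta-\delta)v. \tag{3.9}$$

**Proof:** Insert $T(z)\ge0$, or the bound of Lemma 3.2, in (3.5) and (3.6). The last inequality follows from (3.4), because $\|w\|^2+\delta v^2\ge2\sqrt\delta\,v\|w\|$ and $\beta\langle d,w\rangle\le\delta v\|w\|$. □

## 4 Convergence

In this section the $\alpha_k$ may be any numbers satisfying (1.2). The first lemma is the standard closing argument of [10, 11].

**Lemma 4.1.** *Suppose that $C^*\ne\emptyset$, $\inf\alpha_k>0$, $e^k\to0$, and $\{\|x^k-z\|\}_{k\ge1}$ is nonincreasing for every $z\in C^*$. Then $\{x^k\}$ converges to a solution.*

**Proof:** Fix $z\in C^*$. The sequences $\{x^k\}$ and $\{F_k(x^k)\}$ are bounded, and $\operatorname{dist}(x^k,C_k)\le\|e^k\|\to0$. By (2.2) and (2.1),
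$$g_k(x^k)^2\le\langle F_k(x^k),x^k-z\rangle\le\langle F_k(x^k),e^k\rangle+\alpha_k^{-1}\langle e^k,x^k_{\rm I}-z\rangle\to0.$$
When halfspaces are used, $c(x^k)\le\|\xi^k\|\operatorname{dist}(x^k,C_k)$ and $q(Ax^k)\le\|\eta^k\|g_k(x^k)$. Hence in both versions every cluster point is a solution. The distance to such a point is nonincreasing, so the whole sequence converges to it. The same inequalities show that $e^k=0$ implies $x^k\in C^*$. □

**Theorem 4.1.** *Let $C^*\ne\emptyset$ and $\inf\alpha_k>0$. Put $\omega=2$ for the relaxed version and $\omega=2/\mu$ for the exact version. The iterates converge to a solution*

*(a) for Algorithm 1, if the $\delta_k$ lie in a compact subset of $(0,\omega)$;*

*(b) for Algorithm 2, if the $(\delta_k,\gamma_k)$ lie in a compact subset of $(0,4)\times(0,\omega)$.*

**Proof:** In the exact version, $x^k\in C_k$ for $k\ge1$. Theorem 3.1 and (3.2) therefore bound $\Theta_k(z)$ from below by a fixed positive multiple of $\|e^k\|^2$, for all $k\geq1$ and $z\in C^*$. Summation gives $e^k\to0$, and Lemma 4.1 applies. □

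The relaxed case of (a), and that of (b) with $\sup\delta_k<2$, constitute Li's theorem. One endpoint can be added.

**Theorem 4.2.** *Let $C^*\ne\emptyset$, $\inf\alpha_k>0$ and $\mu<1/2$. The relaxed Algorithm 2 with $\delta_k\equiv4$ and $\gamma_k\equiv\gamma\in(0,2)$ converges to a solution.*

**Proof:** By (3.9), the distances to solutions are nonincreasing and $\Gamma/\|w\|\to0$. By (3.3) and (3.4), $(\|w\|-2v)^2\le\|w\|\|e\|$, which implies $\|w\|\le4\|e\|$.

In view of Lemma 4.1, it suffices to exclude a subsequence on which $\lambda:=\|e\|\ge\varepsilon>0$. On such a subsequence $\Gamma=o(\lambda^2)$. Then (3.4) and (3.2) give
$$\langle w,e\rangle\ge2v^2-\sqrt\Gamma\,\lambda>\Gamma$$
for large $k$, so the inequality in (3.3) is strict. Consequently $C_k$ is a proper halfspace, $x-\beta f\notin C_k$, and $x_{\rm I}$ is interior to $C_k$.

In particular $e=\alpha F(x)\neq0$. Since $Q_k$ is a halfspace, we may write
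$$F(y)=\sigma\max\{h+\langle u,y-x\rangle,0\}\,u,\qquad\sigma,h>0,\quad\|u\|=1.$$
Then $e=\lambda u$ and $r_k=\min\{\lambda,h\}/h$. Hence $\lambda\le\mu h$, $d=f=(1-\lambda/h)e$, and $\beta f=4\lambda u$.

Write $C_k=\{y\mid\langle n,y-x\rangle\le s\}$ with $\|n\|=1$, and put $b=-\langle u,n\rangle$. The positions of $x_{\rm I}$ and $x-\beta f$ give $\lambda b<s<4\lambda b$, so $s>0$. Also $w=4\lambda u+(4\lambda b-s)n$, and (3.3) becomes
$$\Gamma=(s-2\lambda)^2+4\lambda s(1-b).$$
Thus $s/\lambda\to2$ and $b\to1$, so $\|u+n\|\to0$. A solution $z$ satisfies $\langle n,z-x\rangle\le s$ and $\langle u,z-x\rangle\le-h$. Therefore
$$(1/\mu-s/\lambda)\lambda\le h-s\le\|u+n\|\,\|x-z\|\to0 .$$
The left side has lower limit at least $(1/\mu-2)\varepsilon>0$, a contradiction. □

Without consistency, a cap on $\alpha_k$ still gives the following.

**Theorem 4.3.** *Suppose that $\{x\mid Ax\in Q\}$ is nonempty and bounded, $\sup\alpha_k<\infty$, and $\delta_k,\gamma_k$ lie in a compact subset of $(0,2)$. Then both relaxed algorithms have bounded iterates, even if $C^*=\emptyset$.*

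**Proof:** Fix $z\in C$ and put $\Delta=\operatorname{dist}(Az,Q)\ge g(z)$. Since $\beta\le2/(1-\mu)$ and $T(z)\ge-\beta\alpha\Delta^2/4$, the numbers $T(z)$ are bounded below uniformly in $k$. By (3.2) and (3.4), $\Gamma$ is at least a fixed positive multiple of $\|e\|^2$. By (3.3), $\rho\le\gamma\|e\|^2/\Gamma$, so $\rho$ is bounded. Thus (3.5) and (3.6) both take the form
$$\Theta(z)\ge\kappa_k\,[\,c_0\|e\|^2+2T(z)\,], \tag{4.1}$$
with a constant $c_0>0$ and bounded $\kappa_k>0$. In particular, $\Theta(z)$ is uniformly bounded below. It remains to show that $\Theta(z)\ge0$ whenever $\|x\|$ is large.

This is clear if $g(z)=0$. Otherwise the affine minorant of $q$ defining $Q_k$ is positive at $Az$, and hence
$$0<\|\eta^k\|\le M_0:=\max\{q(y)\mid\|y-Az\|\le1\}.$$
It follows that $g(x_{\rm I})+\|A\|\|e\|\ge g(x)\ge q(Ax)/M_0$. The convex function $q(A\,\cdot)$ has a nonempty bounded sublevel set, so it is coercive. For large $\|x\|$, therefore, either $g(x_{\rm I})\ge\Delta$ or $c_0\|e\|^2\ge-2T(z)$. In both cases the bracket in (4.1) is nonnegative. □

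## 5 Counterexamples

From now on $\delta$ and $\gamma$ are constant, $A=I$, and $\alpha_k$ follows Remark 3.1. In every example all trials are accepted at once, every subgradient used is unique, and $\inf\|e^k\|>0$.

We may choose the first trial $\alpha_0$ freely. Indeed, replacing $A$ by $\sigma I$ and $q$ by $q(\cdot/\sigma)$ multiplies $F_k$ by $\sigma^2$, so the first trial $\alpha_0/\sigma^2$ produces the same iterates.

We begin with the elementary obstructions.

**Example 1** (*Overshooting on the line*). Let $c\equiv-1$, $q(y)=|y|$, $\alpha_0=\mu$ and $x^0\ne0$. Then $e=\mu x$, $r_k=\mu$, $w=\delta\mu x$ and $\Gamma=we$. Algorithm 1 gives $x^{k+1}=(1-\delta\mu)x^k$, and Algorithm 2 gives $x^{k+1}=(1-\gamma\mu)x^k$. In both versions they fail for $\delta\ge2/\mu$ and $\gamma\ge2/\mu$, respectively.

If instead $c(x)=|x|$, $q\equiv-1$ and $\gamma\ge2$, the relaxed Algorithm 2 gives $x^{k+1}=(1-\gamma)x^k$ for any $\alpha_k$, and it fails.

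**Example 2** (*The extension step stalls*). Let $\delta\ge4$, and choose unit vectors $u,n\in R^2$ with $\langle u,n\rangle=-2/\sqrt\delta$. Put
$$c(z)=\langle n,z\rangle-\sqrt\delta,\qquad q(z)=\langle u,z\rangle+1/\mu,\qquad x^0=0,\qquad\alpha_0=\mu .$$
The two versions coincide. We find $x_{\rm I}=-u$, $r_0=\mu$, $\beta f=\delta u$ and $w=\delta u+\sqrt\delta\,n$. Hence
$$\Gamma=(\delta^2-3\delta)+\delta(3-\delta)=0,$$
and Algorithm 2 stays at $0\notin Q$ forever. The problem is consistent if $\delta>4$, because $u$ and $n$ are then independent. For $\delta=4$ we have $n=-u$, and it is consistent if $\mu\ge1/2$.

**Example 3** (*The exact version stalls at $\delta=4$ for every $\mu$*). Take unit vectors $e,u\in R^2$ at a small angle $\vartheta>0$. Define
$$d=e-\mu u,\qquad\beta^*=\langle e,d\rangle/\|d\|^2,\qquad w=2\beta^*d,\qquad e'=w-e.$$
The unit vector $e'$ is the mirror image of $e$ in the line spanned by $d$. It lies on the other side of $e$ from $u$, at an angle $\vartheta'>0$ that tends to zero with $\vartheta$. Put $\lambda=\cos\vartheta'/\cos(\vartheta+\vartheta')>1$ and $n=\lambda u-e$. Then
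$$\langle n,e'\rangle=0,\qquad\langle n,w\rangle=\langle n,e\rangle=\lambda\cos\vartheta-1>0,\qquad\langle d,e'\rangle=\langle d,e\rangle>0.$$
Let $x^0=0$, $\alpha_0=\mu/\cos\vartheta$, $q(z)=\langle u,z\rangle+\lambda/\alpha_0$, and
$$C=\{z\mid\langle n,z+e\rangle\ge0,\ \langle d+2n,z+w\rangle\ge0\}.$$
The points $0$, $-e$ and $-w$ belong to $C$. Since $-\alpha_0F(0)=-e-n$, the predictor is $-e$. Thus $r_0=\mu$, the algorithm produces the vector $d$ above, and $f=(\lambda-\mu)u=d+n$. Since $-4\beta^*f=-w-2\beta^*(d+2n)$, the corrector is $-w$. Therefore
$$\Gamma=\|w\|^2-4\beta^*\langle d+n,e'\rangle=0,$$
and Algorithm 2 stays at $0\notin Q$.

The vectors $n$ and $d$ are independent, so some $y$ has $\langle n,y\rangle=2$ and $\langle d,y\rangle=-3$. Large multiples of $y$ lie in $C\cap Q$, so the problem is consistent.

The remaining constructions concern the relaxed version. They use the following long step, in which $u(\theta)=(-\sin\theta,\cos\theta)$.

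**Lemma 5.1.** *Let $0<r\le\mu$, $\alpha>r$, $s>0$ and $\theta>0$. Put $\zeta=\arcsin(r/\alpha)$, and assume $\psi:=\theta+\zeta<\pi/2$. Suppose that*
$$x=(x_1,-s),\qquad C_k=\{z\mid z_2\ge0\},\qquad Q_k=\{z\mid h+\langle u(\theta),z-x\rangle\le0\},$$
*where*
$$h=\frac{s\cot\psi}{\alpha\sin\theta}. \tag{5.1}$$
*Then the trial $\alpha$ is accepted with $r_k=r$. Moreover $x_{\rm I}=(x_1+s\cot\psi,0)$ and $x_{\rm II}=(x_1+\Lambda,0)$, where*
$$\Lambda=\delta s\,\frac{1-r\sin\zeta}{1-2r\sin\zeta+r^2}\cdot\frac{\cos\psi+r\sin\theta}{\sin\psi}. \tag{5.2}$$

**Proof:** Write $u=u(\theta)$. Since $F(x)=hu$ and $\alpha h\sin\theta=s\cot\psi$, the predictor is as stated. Thus $e=-E(\cos\psi,\sin\psi)$ with $E=s/\sin\psi$, and $\langle u,e\rangle=-E\sin\zeta$. It follows that $F(x_{\rm I})=(h+E\sin\zeta)u$. Hence $r_k=r$ and
$$d=e+rEu,\qquad f=(\alpha h+rE)u,\qquad\beta^*=\frac{1-r\sin\zeta}{1-2r\sin\zeta+r^2}.$$
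The point $x-\beta f$ lies below the line $z_2=0$, and its first coordinate is $x_1+\beta E(\cos\psi+r\sin\theta)$. □

For $r\in(0,1)$ put
$$\chi=2\arctan r,\qquad a=(-\cos\chi,-\sin\chi),\qquad b=(1,0).$$
Let $S$ be the orthogonal reflection exchanging $a$ and $b$. We have
$$\langle u(\theta),a\rangle=\sin(\theta-\chi),\qquad\langle u(\theta),b\rangle=-\sin\theta. \tag{5.3}$$
If $x=ta$ in Lemma 5.1, then $s=t\sin\chi$ and $x_{\rm II}=m(\theta,\zeta)\,tb$, where $m=\Lambda/t-\cos\chi$. The function $m$ is smooth near $(\chi,0)$, and
$$m(\theta,0)=\frac{\delta\sin\chi\,(\cot\theta+r)}{1+r^2}-\cos\chi .$$
Using $\sin\chi=2r/(1+r^2)$ and $\cot\chi+r=1/\sin\chi$, we obtain
$$m(\chi,0)=1+\frac{\delta-2}{1+r^2},\qquad\frac{\partial m}{\partial\theta}(\chi,0)=-\frac{\delta}{2r}. \tag{5.4}$$

**Example 4** (*Geometric divergence of Algorithm 1 for $\delta>2$*). Fix $r\in(\nu,\mu)$. For large $\alpha$, the intermediate value theorem gives $\theta\in(\chi,\chi+\alpha^{-1/2})$ such that
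$$\sin(\theta-\chi)=\frac{\sin\chi\cot(\theta+\zeta)}{\alpha\sin\theta}.$$
By (5.4), we can fix $\alpha_0=\alpha$ so large that $m(\theta,\zeta)>1$. With $u=u(\theta)$ and $\tau\ge0$, define
$$c(z)=\max\{-z_2,-(Sz)_2\}-\tau,\qquad q(z)=\max\{\langle u,z\rangle,\langle u,Sz\rangle\}-\tau .$$
At $x=a$, the first term in each maximum is strictly the larger. For $\tau=0$, Lemma 5.1 gives $r_k=r$ and the new iterate $m(\theta,\zeta)b$.

By continuity there are $\varepsilon>0$ and $m_0>1$ with the following property. If $\|x-a\|<\varepsilon$ and $0\le\tau<\varepsilon$, then $r_k\in(\nu,\mu)$ and the new iterate is $(\ell,-\tau)$ with $\ell\ge m_0$. In particular, the step length remains $\alpha$.

Now take $\tau=1$, so that $c(0)=q(0)=-1$. The iteration commutes with $S$ and is positively homogeneous in $(x,\tau)$. If $t>1/\varepsilon$ and $\|x^k/t-a\|<\varepsilon$, it follows that $x^{k+1}=(t',-1)$ with $t'\ge m_0t$. Then $\|Sx^{k+1}/t'-a\|=1/t'<\varepsilon$, and the argument repeats. Hence $\|x^k\|$ grows at least geometrically from every point of the open set
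$$\{ty\mid t>1/\varepsilon,\ \|y-a\|<\varepsilon\}.$$
If $\delta<2/\mu$, the exact version converges on the same problem by Theorem 4.1.

At $\delta=2$, the distances to solutions cannot increase, by (3.8). Convergence fails nevertheless.

**Example 5** (*Two cluster points for Algorithm 1 at $\delta=2$*). Let $r=\min\{\nu,0.1\mu\}$ and $G=0.9\mu/r\ge9$. For small $\varepsilon>0$, put
$$\varepsilon_k=2^{-k}\varepsilon,\qquad\theta_k=\chi+\varepsilon_k,\qquad\alpha_k=\varepsilon^{-3}G^k,\qquad\zeta_k=\arcsin(r/\alpha_k).$$
Define $t_0=1$, $t_{k+1}=m(\theta_k,\zeta_k)t_k$ and $x^k=t_kS^ka$. Let $h_k$ be given by (5.1) with $s=t_k\sin\chi$.

Since $1/\alpha_k\le\varepsilon_k^3$, both $\zeta_k$ and $h_k/t_k$ are $O(\varepsilon_k^3)$. By (5.4), $t_{k+1}/t_k=1-\varepsilon_k/r+O(\varepsilon_k^2)$. The implied constants depend only on $r$. For small $\varepsilon$ and all $k$, therefore,
$$0<1-2\varepsilon_k/r\le t_{k+1}/t_k\le1-\varepsilon_k,\qquad0<h_k<t_k\varepsilon_k\sin\varepsilon_k .$$
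Thus $t_k$ decreases to a limit $t_\infty>0$.

We now construct a problem that generates this sequence. Put
$$l_k(z)=h_k+\langle S^ku(\theta_k),z-x^k\rangle .$$
If $j>k$ and $j-k$ is even, (5.3) gives $l_k(x^j)=h_k-(t_k-t_j)\sin\varepsilon_k<0$. If $j-k$ is odd, it gives $l_k(x^j)<l_k(0)=h_k-t_k\sin\varepsilon_k<0$. Choose $\lambda_k\in(0,1]$ recursively so that $\lambda_kl_k(x^j)\le\lambda_jh_j/2$ for all $j<k$, and set
$$c(z)=\max\{-z_2,-(Sz)_2\},\qquad q(z)=\sup_k\lambda_kl_k(z).$$
The terms of $q$ are $1$-Lipschitz and negative at $0$. Hence $q$ is finite and convex, and $0\in C\cap Q$.

At $x^k$, the $k$-th term exceeds all others by at least $\lambda_kh_k/2$. So $q=\lambda_kl_k$ near $x^k$, and $Q_k=\{l_k\le0\}$. Lemma 5.1, applied after the isometry $S^k$, shows that Algorithm 1 maps $x^k$ to $x^{k+1}$ with $r_k=r\le\nu$. Rule (3.1) then supplies the trial $G\alpha_k=\alpha_{k+1}$. The iterates therefore have the two cluster points $t_\infty a$ and $t_\infty b$, neither of which lies in $C$.

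**Theorem 5.1.** *Fix $0<\nu<\mu<1$, a first trial $\alpha_0>0$ and constant factors $\delta,\gamma>0$, and use the self-adaptive rule. Each of the four methods in Table 1 converges to a solution, for all consistent problems and all starting points, if and only if the corresponding condition in the table holds.*

**Proof:** Sufficiency follows from Remark 3.1 and Theorems 4.1 and 4.2. For Algorithm 1, necessity follows from Examples 4 and 5 in the relaxed version and from Example 1 in the exact version. For Algorithm 2, Example 1 gives the bounds on $\gamma$, and Examples 2 and 3 give those on $\delta$. □

Finally, we show that Theorem 4.3 fails for the self-adaptive rule without a cap. For $\tau\in(0,1)$, let $K$ and $Q$ be the closed unit discs centred at $o=(-1,-\tau)$ and $o'=(0,-1-2\tau)$. Put $C=K\cap\{z_2\ge0\}$. The points $(\sqrt{1-\tau^2}-1,0)\in C$ and $(0,-2\tau)\in Q$ give the upper bound in
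$$2\tau\le\operatorname{dist}(C,Q)\le3\tau.$$

**Theorem 5.2.** *Fix $0<\nu<\mu<1$, $\alpha_0>0$, $\delta,\gamma\in(0,2)$, $\tau\in(0,1)$, and one of the two relaxed algorithms. There are finite convex functions $c,q$ describing these compact sets, and a starting point, for which the algorithm with $A=I$ and the self-adaptive rule satisfies*
$$\|x^{2j}\|\ge2^{2^j},\qquad j=0,1,2,\dots$$

**Proof:** Put $\kappa=1$ for Algorithm 1 and $\kappa=\max\{1,\gamma\}$ for Algorithm 2. Let
$$c(z)=\max\{\operatorname{dist}(z,K)^\kappa,-z_2\},\qquad q_0(z)=\|z-o'\|-1 .$$
The orbit will alternate between distant points and their projections onto $K$. The function $q$ will differ from $q_0$ at the distant points, but not near their projections.

*The outward step.* Let $y=(\ell,y_2)$ lie in the strip $0\le y_2\le2\gamma/\delta$. All limits in this part are taken as $\ell\to\infty$ and are uniform in $y_2$. We have
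$$x:=P_K(y)=(\cos\phi-1,-s),\qquad 0<\phi=O(1/\ell),\qquad s=\tau-\sin\phi\to\tau .$$
Near $x$ we have $c(z)=-z_2$. The linearizations of $c$ and $q_0$ at $x$ thus have the form in Lemma 5.1, with
$$h=q_0(x)\to\tau,\qquad\tan\theta=\frac{1-\cos\phi}{1+\tau+\sin\phi},\qquad0<\theta=O(\ell^{-2}).$$
Take $r=\mu$. For $\alpha=t\theta^{-2}$ with $t\in[\frac12,2]$, we have $\zeta=O(\theta^2)$, and the right side of (5.1) tends to $\tau/t$. Hence, for large $\ell$, equation (5.1) has a solution $\alpha(y)\in[\frac12\theta^{-2},2\theta^{-2}]$. For this step length, (5.2) gives $\theta\Lambda\to\delta\tau/(1+\mu^2)$.

Algorithm 1 moves to $y^+=(x_1+\Lambda,0)$. For Algorithm 2, both $x_{\rm I}$ and $x_{\rm II}$ lie on the boundary of $C_k$, so equality holds in (3.3). Therefore
$$\rho=\gamma\,\frac{\Lambda s\cot\psi+s^2}{\Lambda^2+s^2}\to\frac{\gamma(1+\mu^2)}{\delta},\qquad y^+=(x_1+\rho\Lambda,\ s\max\{\rho-1,0\}).$$
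In both cases $y^+$ lies in the strip for large $\ell$. If $\ell^+$ denotes its first coordinate, then $\theta\ell^+$ has a positive limit. So there is a constant $B\ge1$ such that, for all large $\ell$,
$$\ell^+\ge\ell^2/B,\qquad(\ell^+)^2/B\le\alpha(y)\le B(\ell^+)^2. \tag{5.5}$$

*The function $q$.* Put $y^0=(\ell_0,0)$, $y^{j+1}=(y^j)^+$, $a_0=\alpha_0$ and $a_{j+1}=\alpha(y^j)$. Let $\ell_j$ be the first coordinate of $y^j$, and define
$$R_j=\|y^j-o\|,\qquad D_j=\frac{R_j-1}{\kappa},\qquad h_j=\frac{0.9\mu D_j}{a_{j+1}},\qquad\hat r_j=\frac{0.9\mu a_j}{a_{j+1}}.$$
For large $\ell_0$, (5.5) gives
$$\ell_j\ge B(\ell_0/B)^{2^j}\ge2^{2^j},\qquad a_j\le B\ell_j^2,\qquad a_{j+1}\ge\ell_j^4/B^3.$$
Enlarging $\ell_0$ if necessary, we have for all $j$
$$R_0\ge5,\qquad R_{j+1}\ge R_j+2,\qquad h_j<\min\{1,D_j\},\qquad\hat r_j\le\nu .$$
Set
$$q(z)=\max\Big\{q_0(z),\ \sup_j\lambda_j\big(\|z-o\|-R_j+h_j\big)\Big\}.$$
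Here the $\lambda_j>0$ are chosen recursively so that $\lambda_jh_j$ exceeds the values at $y^j$ of $q_0$ and of all earlier terms.

On a bounded set only finitely many terms are positive, so $q$ is finite and convex. All added terms are negative on $\{\|z-o\|\le4\}$, which contains $K$ and $Q$ in its interior. Thus $\{q\le0\}=Q$, and $q=q_0>0$ near each $P_K(y^j)$. Near $y^j$ the later terms are negative, so $q$ equals its $j$-th added term.

*The return step.* Suppose that the current iterate is $y^j$ and the trial is $a_j$. With $n=(y^j-o)/R_j$, the halfspaces are
$$C_k=\{z\mid D_j+\langle n,z-y^j\rangle\le0\},\qquad Q_k=\{z\mid h_j+\langle n,z-y^j\rangle\le0\}.$$
Since $a_jh_j=\hat r_jD_j<D_j$, the predictor is $y^j-D_jn$, which belongs to $Q_k$. Hence $f=0$ and $r_k=\hat r_j$. The trial is accepted, and (3.1) makes $a_{j+1}$ the next trial. Moreover $x_{\rm II}=x_{\rm I}$ and $\Gamma=\|w\|^2$. The chosen algorithm therefore moves to
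$$y^j-\kappa D_jn=P_K(y^j).$$
The following iteration is the outward step to $y^{j+1}$. Its ratio is $\mu>\nu$, so the trial remains $a_{j+1}$. By induction, the run from $x^0=y^0$ satisfies $x^{2j}=y^j$ for all $j$. □

## 6 Conclusions

For constant factors and the self-adaptive rule, Table 1 gives the full convergence range of both methods of [10], endpoints included. The interval $(0,2)$ for the relaxed Algorithm 1 cannot be enlarged, however strict the prediction test is made. Exact projection onto $C$ enlarges it to $(0,2/\mu)$, while the extension step moves the critical correction factor to $4$. These are worst-case statements and do not say which factors are fastest on a given problem. When consistency is uncertain and the preimage of $Q$ is nonempty and bounded, Theorems 4.3 and 5.2 give a reason to cap the self-adaptive step length.
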